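# How many pieces does the convex envelope of a nonconvex function need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of pieces needed to approximate the convex envelope of a nonconvex function of $d\ge2$ variables. Let $f$ be given on finitely many nonoverlapping polytopes by functions with Lipschitz Hessians. It may be discontinuous and its domain may be nonconvex. We prove that its convex envelope, and its conjugate on any bounded box, lie within $\varepsilon$ of convex piecewise linear-quadratic (PLQ) functions with $O(\varepsilon^{-\kappa}\log^{2d}(1/\varepsilon))$ pieces, where $\kappa=\max\{d/3,(d-1)/2\}$. In two and three variables this is, up to logarithms, the worst-case number of quadratic pieces needed for $f$ itself. We also prove that convexification can have a polynomial cost, even when arbitrary semialgebraic pieces of bounded degree are allowed. For integers $r\ge3$, the envelope of a $C^r$ function needs polynomially more pieces than the function, in the worst case, if $(d-2)(r-2)>2$, or if $d=2$ and $r\ge6$. Our results concern the size of representations, not running time.

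## 1 Introduction

This work has two motivations. The first is global optimization, where the convex envelope is the best convex relaxation of a function and one would like to store it explicitly. The second is computational convex analysis, which looks for a small representation that survives the basic transforms.

Convex PLQ functions are closed under addition and conjugation [18], and their conjugates are computable in linear time in the plane [9]. They do not contain all envelopes. The envelope of $xy$ on the triangle with vertices $(0,0),(2,0),(1,1)$ is $2y^2/(y-x+2)$ [13]. Exact envelopes of bilinear terms are known over convex polygons [16] and nonconvex polygons [7]. Karmarkar and Lucet [13] propose a linear-time method with rational pieces for bivariate PLQ functions, and list nonconvex domains and three or more variables as future work. Their paper prompted ours, but we use none of its theorems.

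The reason to prefer quadratic pieces to a grid is accuracy. A function with Lipschitz Hessian is approximated within $\varepsilon$ by $O(\varepsilon^{-d/3})$ quadratic pieces, against $O(\varepsilon^{-d/2})$ linear ones. A linear-time method can deliver this gain only if the envelope admits an equally small representation at the same accuracy. We ask when it does.

Smoothness gives no answer, because the envelope of a smooth coercive function is in general only $C^{1,1}$ [8, 14]. For Lipschitz convex functions, the classical bound is $O(\varepsilon^{-d/2})$ affine pieces [3, 6]. Grid and finite element schemes such as [15, 17] also produce piecewise linear output. Third-order convex approximation is known in one variable [12]. In several variables, quadratic elements are known to converge under convexity constraints [1, 21]. We know of no earlier exponent below $d/2$ for envelopes of general piecewise smooth functions.

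We make three contributions.

1. For piecewise smooth $f$ on polytopes, the envelope and the conjugate have convex PLQ approximations of size $\varepsilon^{-\kappa}$, up to logarithms (Theorem 10). So at third order, convexification costs only logarithmic factors in two and three variables.
2. The exponent $\kappa$ is optimal for convex PLQ output (Proposition 12).
3. For $C^r$ input, we give worst-case lower bounds for every piecewise algebraic format of bounded degree (Theorem 13). They exceed the input size $\varepsilon^{-d/r}$ from dimension five on when $r=3$, and from $r=6$ on in the plane. In high dimension the exponent is at least $d/2-O(r\log d)$, so almost none of the benefit of smoothness survives.

Section 2 fixes notation. Section 3 describes the local structure of the conjugate. Sections 4 and 5 construct the domain and the expression of the approximation. The examples in Section 6 give the lower bounds, and Section 7 concludes.

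## 2 Preliminaries

Let $I_P$ denote the indicator function of $P$. We call $f$ *piecewise smooth* if
$$f=\min_k\,(f_k+I_{P_k}),$$
where the $P_k\subset\mathbb R^d$ are finitely many polytopes with nonempty, pairwise disjoint interiors, and $f_k$ has a Lipschitz Hessian on $P_k$. We write
$$X=\operatorname{conv}\operatorname{dom}f,\qquad F(s)=f^*(s)=\max_x\,(s\cdot x-f(x)),\qquad u=\operatorname{conv}f=F^*.$$
Each value $u(y)$, $y\in X$, is attained by a convex combination of values of $f$. The function $u$ is Lipschitz on $X$ (Appendix A).

The *size* of a PLQ function on a polytope is the least number of simplices with disjoint interiors that cover the polytope and on each of which the function is quadratic. More generally, a function has *$N$ algebraic pieces of degree $b$* if its graph is a union of $N$ sets, each a Boolean combination of at most $b$ polynomial inequalities of degree at most $b$. This includes rational functions on triangulations, and requires neither convexity nor continuity.

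Fix a box $D$, and let $D^+$ be the set of points within distance 1 of it. In Sections 3–5, the constants in $O(\cdot)$, $\lesssim$ and $\approx$ depend only on $d$, $D$, the $P_k$, and a bound on the $C^{2,1}$ norms of the $f_k$.

Write the facet hyperplanes of the $P_k$ as $\{n_i=0\}$, with $n_i$ affine and $\nu_i=\nabla n_i$ a unit vector. Let $\Sigma$ be their union. A *cell* is a component of $\operatorname{dom}f\setminus\Sigma$. After scaling $f$, we assume that its Hessian $A(x)$ has norm at most 1 and is 1-Lipschitz on each cell.

We use two standard facts. If a linear form has width $\omega$ on a $k$-dimensional convex body, then its maximum exceeds its value at the centroid by at least $\omega/(k+1)$. Its variance under the uniform measure is at least $c_k\omega^2$.

The construction has four steps.

1. Attach to each slope a norm on whose small balls $F$ is nearly quadratic.
2. Count the balls needed to cover $D$.
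3. Glue the local quadratics into a convex PLQ function.
4. Take its conjugate.

Several tools are borrowed. Translating all contact points is the standard way to prove regularity of envelopes [8, 14]. Our smoothing is a logarithmic Laplace transform, as in [4]. We also use slowly varying metrics [11], the packing arguments of [3, 5], and Richberg's gluing [19]. The repair of concave kinks is in the spirit of [21]. The main new ingredients are the norms of Step 1 and the count of Step 2.

## 3 Structure of the conjugate

Fix a small $\tau>0$ and put $h=\tau^{1/3}$. For $s\in\mathbb R^d$, choose a minimizer $x_s$ of $f(x)-s\cdot x$. Let $A_s=A(x_s)$, or $A_s=0$ if $x_s\in\Sigma$. Below, $x$ ranges over $\operatorname{dom}f$. Define the *excess*
$$e_s(x)=f(x)-s\cdot x+F(s)\ge0,\qquad E_s=1+e_s/\tau .$$
Let $\gamma_s(x)=\nabla f(x)-s$ if $\operatorname{dist}(x,\Sigma)^2\ge\tau E_s(x)$, and $\gamma_s(x)=0$ otherwise. A step of length $\sqrt{\tau E_s(x)}$ against the gradient cannot make $e_s$ negative, so
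$$|\gamma_s(x)|\le2\sqrt{\tau E_s(x)}.\tag{1}$$

Put
$$\sigma_i(s)=\sup_x\frac{|n_i(x)-n_i(x_s)|}{E_s(x)},\qquad \beta(s)=\min\Big\{1,\max_i\frac{\sigma_i(s)}{|n_i(x_s)|}\Big\},$$
where division by zero gives $+\infty$. The *scale* of $s$ is
$$L(s)=\max\Big\{h,\ 100\beta(s),\ \sup_x\frac{|x-x_s|}{E_s(x)},\ \sup_x\Big(\frac{|\gamma_s(x)-A_s(x-x_s)|}{E_s(x)}\Big)^{1/2}\Big\}.\tag{2}$$
It is small when the near-minimizers are close together and far from $\Sigma$. Set $w=\sqrt{\tau/L(s)}$, so that $w\le h\le L(s)$. Define the norms
$$\mathcal N_s(\xi,\delta)=\frac{|\xi|}{w}+\sup_x\frac{|\gamma_s(x)\cdot\xi-\delta\cdot(x-x_s)|}{\tau E_s(x)},$$
$$|\delta|_s=\min_\xi\mathcal N_s(\xi,\delta),\qquad\|\delta\|_s=\mathcal N_s(0,\delta).$$
Thus $\delta$ is short if some translation $\xi$ nearly cancels its effect on the excess. By (1),
$$|\delta|_s\le\|\delta\|_s\le(1+2L(s)^{-1/2})\,|\delta|_s.\tag{3}$$

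Finally, let $\bar e_s(y)=u(y)-s\cdot y+F(s)$ be the convex envelope of $e_s$, and put
$$Z(s)=\int_Xe^{-\bar e_s(y)/\tau}dy,\qquad G(s)=F(s)+\tau\log Z(s)=\tau\log\int_Xe^{(s\cdot y-u(y))/\tau}dy .$$
For $s\in D^+$ we have $e_s\lesssim1$, so $\bar e_s\le\tau$ on $x_s+c\tau(X-x_s)$. Hence
$$|G(s)-F(s)|\lesssim\tau\log(1/\tau),\qquad\sigma_i(s)\gtrsim\tau,\qquad\|\delta\|_s\gtrsim|\delta|\qquad(s\in D^+).\tag{4}$$

When $L=L(s)\le1/4$, we call $x$ *low* if $E_s(x)\le4/L$ and *high* if $E_s(x)\ge1/L$. A point may be both.

**Lemma 1 (Low points).** Suppose $L=L(s)\le1/4$, and put $\rho_i=|n_i(x_s)|$. Then $x_s$ lies in a cell $\Omega$ and $\rho_i\ge10w$. Every low $x$ satisfies $|n_i(x)-n_i(x_s)|\le\rho_i/25$, lies in $\Omega$, and has $\gamma_s(x)=\nabla f(x)-s$. Moreover $|\delta|\le2w\,\mathcal N_s(\xi,\delta)$ for all $\xi,\delta$.

*Proof.* By (2), all $\rho_i$ are positive and $|n_i(x)-n_i(x_s)|\le L\rho_iE_s(x)/100$. Apply this at the point of $\Sigma$ nearest to $x_s$, at distance $\rho=\min\rho_i$. It gives $100/L\le1+\rho^2/(2\tau)$, so $\rho\ge10w$. The same inequality gives the claims on low points, which have $\operatorname{dist}(x,\Sigma)\ge9w$ and $\tau E_s(x)\le4w^2$.

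For the last claim, test $\mathcal N_s$ at $x=x_s+w\delta/|\delta|$, where $\tau E_s(x)\le w^2$ and $|\gamma_s(x)|\le w$. ∎

Together with (3) and (4), this shows that $|\delta|\lesssim|\delta|_s$ for all $s\in D^+$.

**Proposition 2 (Transport).** There is a constant $t_0>0$ such that, if $L=L(s)\le1/4$, $t=\mathcal N_s(\xi,\delta)\le t_0$ and $s'=s+\delta$, then:

(a) $F(s')=F(s)+\delta\cdot x_s+\delta\cdot\xi-\frac12\xi^TA_s\xi+O(t\tau)$;

(b) $\|A_{s'}-A_s\|\le3L$, $L(s')\lesssim L$ and $\mathcal N_{s'}\lesssim\mathcal N_s$;

(c) $Z(s')\ge(1-O(t))Z(s)$.

*Proof.* Assume $t>0$, and write $E=E_s(x)$. Form the pairs $(x,x')=(x,x+\xi)$ for low $x$, and $(x,x')=(x,x)$ for high $x$. Every point of $\operatorname{dom}f$ is the first entry of a pair. Every point is also a second entry: if $x'$ is not high, then $x'-\xi$ is low, by (1) and Taylor's formula.

(a) Let $Q=\delta\cdot x_s+\delta\cdot\xi-\frac12\xi^TA_s\xi$ and $V=\gamma_s(x)\cdot\xi-\delta\cdot(x-x_s)$, so that $|V|\le t\tau E$. The difference $[f(x')-s'\cdot x']-[f(x)-s\cdot x]$ equals
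$$V-Q+O(|x-x_s||\xi|^2+|\xi|^3)$$
for a low pair, and
$$V-Q-\gamma_s(x)\cdot\xi+\delta\cdot\xi-\tfrac12\xi^TA_s\xi$$
for a high pair. Both are $-Q+O(t\tau E)$. In the first case this follows from $|x-x_s|\le LE$, and in the second from (1), Lemma 1 and $w^2\le\tau E$. Minimizing over all pairs gives (a). It then follows that
$$E_{s'}(x')=(1+O(t))E_s(x).\tag{5}$$
We take $t_0$ so small that this factor lies in $[1/2,2]$.

(b) The point $x_{s'}$ is paired with some $x_1$ that has $E_s(x_1)\le2$. This $x_1$ is not high, so $x_{s'}=x_1+\xi\in\Omega$ and $|x_{s'}-x_s|\le3L$. This bounds $A_{s'}-A_s$. For every pair we claim that
$$\gamma_{s'}(x')=\gamma_s(x)-\gamma_s(x_1)+O(LwE),\qquad x'-x_{s'}=x-x_1+O(LwE).\tag{6}$$
For a low pair, $\operatorname{dist}(x',\Sigma)\ge8w$ and $\tau E_{s'}(x')\le8w^2$. So $\gamma_{s'}(x')=\nabla f(x+\xi)-\nabla f(x_1+\xi)$, and the first error is at most $|x-x_1||\xi|\le3LwE$. The second error is zero. For a high pair, $\xi$ and the three $\gamma$ terms are all $O(\sqrt{\tau E})$, and $\sqrt{\tau E}=w\sqrt{LE}\le LwE$. This proves (6).

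Now insert (5) and (6) in each term of (2), using $w\le L$, $w\le\rho_i$ and $|n_i(x_{s'})|\ge\rho_i/2$. We obtain $L(s')\lesssim L$. Insert them next in $\mathcal N_{s'}(\xi_1,\delta_1)$. By Lemma 1, the error $LwE(|\xi_1|+|\delta_1|)$ is $O(\tau E\,\mathcal N_s(\xi_1,\delta_1))$. Hence $\mathcal N_{s'}\lesssim\mathcal N_s$.

(c) Write $y=\sum\lambda_kz_k$ with $\bar e_s(y)=\sum\lambda_ke_s(z_k)$, and choose pairs $(z_k,z_k')$. The total weight $\vartheta$ of the high pairs is at most $L(1+\bar e_s(y)/\tau)$. Put
$$y'=(1-t)(y+\xi)+tx_{s'}=(1-t)\sum\lambda_kz_k'+tz,\qquad z=x_{s'}+(1-t)\vartheta\xi/t .$$
Since $|z-x_{s'}|\le\vartheta w$, we have $z\in\Omega$ and $e_{s'}(z)\le\vartheta w^2\le\tau+\bar e_s(y)$. With (5), this gives
$$\bar e_{s'}(y')\le(1+Ct)\bar e_s(y)+Ct\tau .$$
The map $y\mapsto y'$ has Jacobian $(1-t)^d$. Contracting $X$ towards $x_s$ by the factor $1+Ct$, convexity gives $\int_X e^{-(1+Ct)\bar e_s/\tau}\ge(1+Ct)^{-d}Z(s)$. This proves (c). ∎

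**Proposition 3 (Local structure).** There are a constant $c_0>0$ and quadratic forms $Q_s$ such that, whenever $|s'-s|_s\le c_0$ and $|\delta|_s\le c_0$:

(i) $|\cdot|_{s'}\approx|\cdot|_s$;

(ii) $G(s')=G(s)+(s'-s)\cdot x_s+Q_s(s'-s)+O(\tau)$;

(iii) $G(s'+\delta)+G(s'-\delta)-2G(s')=2Q_s(\delta)+O(\tau|\delta|_s)$;

(iv) $\delta^T\nabla^2G(s)\delta\gtrsim\tau|\delta|_s^2$.

*Proof.* Choose a constant $L_0\le1/4$ so small that two applications of Proposition 2(b), starting from a scale at most $L_0$, keep the scale below $1/4$.

*Case 1: $L(s)\le L_0$.* Pick optimal translations for the vectors of an Auerbach basis of $|\cdot|_s$, and extend linearly. This gives a linear map $\xi(\delta)$ with $\mathcal N_s(\xi(\delta),\delta)\le d|\delta|_s$. Put
$$Q_s(\delta)=\delta\cdot\xi(\delta)-\tfrac12\xi(\delta)^TA_s\xi(\delta).$$
For small $c_0$, Proposition 2 applies to the moves $s\to s'\to s'\pm\delta$, and by (b) also to their reverses. So the norms at these slopes are comparable, and a move of length $t$ changes $\log Z$ by $O(t)$. Part (a) now gives (ii) and (iii). Here replacing $A_{s'}$ by $A_s$ costs $O(L(s)|\xi(\delta)|^2)=O(\tau|\delta|_s^2)$.

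*Case 2: $L(s)>L_0$.* Here $|\cdot|_s\approx\|\cdot\|_s$ by (3), and we put $Q_s=0$. At any slope $a$, if $t=\|\delta\|_a$ is small, then $\delta\cdot x=\delta\cdot x_a+O(t\tau E_a(x))$. Consequently
$$F(a+\delta)=F(a)+\delta\cdot x_a+O(t\tau),\qquad E_{a+\delta}=(1+O(t))E_a .$$
Hence $\|\cdot\|_{a+\delta}\approx\|\cdot\|_a$, and $\log Z$ changes by $O(t)$ by the contraction argument above. This gives (ii) and (iii). Claim (i) follows from (3) if $L(s')>L_0$. Otherwise it follows from Case 1 applied at $s'$, after decreasing $c_0$.

For (iv), note that $\tau\,\delta^T\nabla^2G(s)\delta$ is the variance of $\delta\cdot y$ under the density $e^{-\bar e_s/\tau}/Z(s)$. Let $K=\{\bar e_s\le\tau\}$. For $\lambda\ge1$ we have $\{\bar e_s\le\lambda\tau\}\subset x_s+\lambda(K-x_s)$. So $Z(s)\lesssim\operatorname{vol}K$, and the density is $\gtrsim1/\operatorname{vol}K$ on $K$. Since $K$ contains all points $x_s+(x-x_s)/E_s(x)$, the width of $\delta\cdot y$ on $K$ is at least $\tau\|\delta\|_s\ge\tau|\delta|_s$. ∎

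## 4 Domain of the approximation

Call $S\subset D^+$ *$\eta$-separated* if $|s'-s|_s\ge\eta$ for all distinct $s,s'\in S$. We bound the cardinality of such a set. In this section constants may also depend on $\eta$.

**Lemma 4 (Packing).**

(a) An $\eta$-separated set in which $|s'-s|_s\le C$ for all pairs has $O(1)$ elements.

(b) Let $0<w\le\lambda$. Suppose that a set of points $(y,p)\in\mathbb R^k\times\mathbb R^k$ has diameter $O(\lambda)$, and that $(p'-p)\cdot(y'-y)\ge-C(w^2+|y'-y|^2)$ for all pairs. Then it splits into $O((\lambda/w)^k)$ clusters of diameter $O(w)$.

*Proof.* (a) Let $S$ be a finite subset and $P=\operatorname{conv}S-\operatorname{conv}S$. For each $s\in S$, $P$ lies in the $|\cdot|_s$-ball of radius $2C$. In the norm with unit ball $P$, on the span of $P$, the set $S$ therefore has diameter at most 1 and separation at least $\eta/(2C)$. Compare volumes.

(b) Put $z=p+(C+1)y$. Then $(z'-z)\cdot(y'-y)\ge|y'-y|^2-Cw^2$. So points whose $z$ lie in one cube of side $w$ form a cluster of diameter $O(w)$. ∎

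Let $K_s\subset\mathbb R^{2d}$ be the closed convex hull of the points
$$(y,v)=(x_s,s)+\frac{(x-x_s,\ \gamma_s(x))}{2E_s(x)},\qquad x\in\operatorname{dom}f.$$
It contains $(x_s,s)$, and $\bar e_s(y)\le\tau/2$ on it. A point is *central* if it is the midpoint between the centroid of $K_s$ and a point of $K_s$. For every central point $(\bar y,\bar v)$, the centroid inequality gives
$$\mathcal N_s(\xi,\delta)\lesssim\frac{|\xi|}w+\frac1\tau\max_{(y,v)\in K_s}\big[\delta\cdot(y-\bar y)-(v-\bar v)\cdot\xi\big].\tag{7}$$

**Lemma 5 (Semiconcavity).** Suppose $L=L(s)\le1/4$, $|\xi|\lesssim L$ and $|\nu_i\cdot\xi|\le\rho_i/4$ for all $i$. Then every $(y,v)\in K_s$ satisfies
$$u(y+\xi)\le s\cdot y-F(s)+v\cdot\xi+\tfrac12\xi^TA_s\xi+O(\tau+L|\xi|^2).$$

*Proof.* By convexity of $u$, it suffices to treat the point generated by one $x$. Put $\vartheta=1/(2E_s(x))$. Then $(1-\vartheta)f(x_s)+\vartheta f(x)\le s\cdot y-F(s)+\tau$.

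If $x$ is low, bound $u(y+\xi)$ by $(1-\vartheta)f(x_s+\xi)+\vartheta f(x+\xi)$. Expand both terms in $\Omega$ and use $\vartheta|x-x_s|\le L$.

If $x$ is high, bound it by $(1-\vartheta)f(x_s+\xi/(1-\vartheta))+\vartheta f(x)$. Expand the first term, and use $\vartheta\le L$ and $\vartheta|\gamma_s(x)\cdot\xi|\le\sqrt{\tau L}\,|\xi|\le\tau+L|\xi|^2$. ∎

We now sort the slopes of $D^+$ into *groups*, each with a scale $\lambda$. In the rest of this section $w=\sqrt{\tau/\lambda}$.

The slopes with $L(s)>1/4$ form one group, with $\lambda=1$. To a point $(y,v)\in K_s$ in this group we attach $p=s$.

The other slopes are sorted first by the dyadic $\lambda$ with $\lambda/2<L(s)\le\lambda$. They are then sorted by the face containing $x_s$ in the arrangement formed by a cubic grid of spacing $\lambda$ and the hyperplanes $n_i=\pm1.1^k\sqrt\tau$, $k\ge0$. Only
$$M_\lambda=O(\lambda^{-1}\log(1/\tau))$$
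of these hyperplanes meet $X$, so there are $O(M_\lambda^d)$ groups of scale $\lambda$. In each group, fix the matrix $A=A_s$ of one member. To a point $(y,v)\in K_s$ we attach $p=(Ay-v)/\lambda$.

**Lemma 6 (One group).** The pairs $(y,p)$ of a group form a set of diameter $O(\lambda)$. If $(\bar y,\bar p)$ and $(\bar y',\bar p')$ come from central points of members $s$ and $s'$, possibly equal, and $\xi=\bar y'-\bar y$, then
$$(\bar p'-\bar p)\cdot\xi\ge-C(w^2+|\xi|^2),\qquad|s'-s|_s\lesssim1+\frac{|\xi|^2+|(\bar p'-\bar p)\cdot\xi|}{w^2}.\tag{8}$$

*Proof.* Let $\delta=s'-s$. First suppose $\lambda\le1/4$. The points $x_s,x_{s'}$ lie in one cell, at distance $O(\lambda)$. So $A_s=A+O(\lambda)$ and $\delta=A(x_{s'}-x_s)+O(\lambda^2)$. On $K_s$, (2) gives $|y-x_s|\le\lambda$ and $v-s=A_s(y-x_s)+O(\lambda^2)$. The diameter bound follows.

The grouping ensures that Lemma 5 applies at $s$ with $\xi$, and at $s'$ with $-\xi$. With Fenchel's inequality it gives, for $(y,v)\in K_s$,
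$$F(s')-F(s)\ge\delta\cdot y+(s'-v)\cdot\xi-\tfrac12\xi^TA\xi-O(\tau+\lambda|\xi|^2),$$
$$F(s)-F(s')\ge-\delta\cdot\bar y'-(s-\bar v')\cdot\xi-\tfrac12\xi^TA\xi-O(\tau+\lambda|\xi|^2).$$
Adding these yields
$$\delta\cdot(y-\bar y)-(v-\bar v)\cdot\xi\le\lambda(\bar p'-\bar p)\cdot\xi+O(\tau+\lambda|\xi|^2).$$
Taking $(y,v)=(\bar y,\bar v)$ gives the first part of (8), and (7) gives the second.

If $\lambda=1$, the diameter bound is clear. The inequalities $\bar e_s(y)\le\tau/2$, $\bar e_{s'}(\bar y')\le\tau/2$ and $\bar e_s,\bar e_{s'}\ge0$ give $\delta\cdot(y-\bar y)\le\delta\cdot\xi+\tau$. Conclude as before, using (7) with zero translation. ∎

**Proposition 7 (Counting).** An $\eta$-separated subset $S$ of $D^+$ has $O(\tau^{-\kappa}\log^{d+1}(1/\tau))$ elements.

*Proof.* Fix $\lambda$. We count the slopes of $S$ of that scale according to the term that attains the maximum in (2).

*The first, third or fourth term.* We claim that the pairs $(\bar y,\bar p)$ of such a slope cannot be covered by fewer than $c\lambda/w$ sets of diameter $O(w)$. For the first term this holds because $\lambda\approx w$. For the other two, it suffices to show that the convex image of $K_s$ in the variables $(y,p)$ has diameter $\gtrsim\lambda$. This is immediate for the third term.

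For the fourth term with $\lambda\le1/4$, some point of $K_s$ has $|v-s-A_s(y-x_s)|\gtrsim\lambda^2$. That quantity is at most $O(\lambda)$ times the diameter of the image. For the fourth term with $\lambda=1$, (1) shows that the third term is $\gtrsim1$ as well. This proves the claim.

By Lemmas 6 and 4(b), the pairs $(\bar y,\bar p)$ of a group split into $O((\lambda/w)^d)$ clusters. By (8) and Lemma 4(a), each cluster is met by $O(1)$ slopes of $S$. So each group contains $O((\lambda/w)^{d-1})$ of the slopes under consideration.

*The second term.* Now $\sigma_i(s)\gtrsim\lambda|n_i(x_s)|+\tau$ for some $i$, by (2) and (4). The values of $n_i(\bar y)$ at central points fill an interval of length at least $\sigma_i/4$, within distance $\sigma_i$ of $n_i(x_s)$. Choose $O(\lambda^{-1}\log(1/\tau))$ levels whose spacing near a value $a$ is at most $c\lambda(|a|+\tau)$. For small $c$, the slope $s$ has a central point with $n_i(\bar y)$ equal to one of these levels.

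Fix $i$ and the level. The resulting hyperplane meets $O(M_\lambda^{d-1})$ faces of the arrangement. When $\lambda\le1/4$, the face of $\bar y$ determines that of $x_s$ up to $O(1)$ choices, by (2). So $O(M_\lambda^{d-1})$ groups occur. Within each of them $\xi$ is parallel to the hyperplane, so (8) is unchanged when $\bar p$ is projected onto it. Lemma 4, now in dimension $d-1$, gives $O((\lambda/w)^{d-1})$ slopes per group.

Both cases therefore contribute
$$\lesssim\big(\lambda^{-1}\log(1/\tau)\big)^d(\lambda/w)^{d-1}=\tau^{-(d-1)/2}\lambda^{(d-3)/2}\log^d(1/\tau).$$
For $h\le\lambda\le1$ this is at most $\tau^{-\kappa}\log^d(1/\tau)$. There are $O(\log(1/\tau))$ scales. ∎

## 5 Expression of the approximation

By John's theorem we may replace each $|\cdot|_s$ by an equivalent Euclidean norm. Propositions 3 and 7 remain true. Write $B(a,t)=\{s:|s-a|_a\le t\}$.

For small $t$, take a maximal $ct$-separated subset of $D$, or of $D^+$. By Proposition 3(i), the balls $B(a,t)$ centred at its points cover that set. For a fixed $K$, call two centres *neighbours* if their balls of radius $Kt$ meet. Comparing volumes shows that the number of neighbours of a centre is bounded independently of $t$, for $t$ small.

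**Proposition 8 (Smoothing).** There is a $C^3$ function $W$ on the interior of $D^+$ with
$$|W-G|\lesssim\tau,\qquad\delta^T\nabla^2W(s)\delta\gtrsim\tau|\delta|_s^2,\qquad|\nabla^3W(s)[\delta,\delta,\delta]|\lesssim\tau|\delta|_s^3.$$

*Proof.* Fix a small $t$ and cover $D^+$ as above. For a centre $a$, let $k_a$ be a standard even mollifier on the unit ball of $|\cdot|_a$. For $\eta\le t$, define on $B(a,3t)$
$$G_a(s)=\int\big[G(s+\eta z)-Q_a(\eta z)\big]k_a(z)\,dz .$$
Proposition 3 gives $|G_a-G|\lesssim\eta\tau$ and $\nabla^2G_a\succeq c_1\tau|\cdot|_a^2$, with $c_1$ independent of $\eta$. Put $b=c_1\tau t^2/4$, and fix the constant $\eta$ so that $|G_a-G|\le b/2$.

Let $q_a$ be the quadratic polynomial in Proposition 3(ii). Since $G_a-q_a$ is a mollification of $G-q_a$, its derivatives up to order three are $O(\tau)$ in the norm $|\cdot|_a$. The same holds for $q_a-q_{a'}$ if the balls of radius $3t$ meet, because both polynomials approximate $G$ on a common ball of radius $\gtrsim1$.

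Set $v_a=G_a-\frac14c_1\tau|s-a|_a^2$. Then $v_a\ge G-3b/2$ on $B(a,t)$, and $v_a\le G-7b/2$ outside $B(a,2t)$. With $\phi(z)=\max(1+z,0)^4$, define $W(s)$ by
$$\sum_{a:\ |s-a|_a<3t}\phi\Big(\frac{v_a(s)-W(s)}b\Big)=1 .$$
The solution is unique and lies between $\max_av_a(s)$ and $\max_av_a(s)+b$. Thus $|W-G|\lesssim\tau$, and the terms with $|s-a|_a\ge2t$ vanish. Locally the sum is therefore a fixed sum of $O(1)$ terms of class $C^3$.

Subtracting one function from all the $v_a$ subtracts it from $W$. Subtract one $q_a$ and apply the implicit function theorem. Some term of the sum is $\gtrsim1$, so $\sum\phi'\gtrsim1$, and the bound on $\nabla^3W$ follows.

Near a point $s$, subtract instead $R=c\tau|\cdot|_s^2$, with $c$ so small that every $v_a-R$ is convex. The epigraph of $W-R$ is locally the set $\{\sum\phi((v_a-R-z)/b)\le1\}$, which is convex. This gives the Hessian bound. ∎

**Proposition 9 (Quadratic pieces).** There is a convex PLQ function $H$ with domain $D$ such that $|H-W|\lesssim\tau$. Both $H$ and $H^*|_X$ have size $O(\tau^{-\kappa}\log^{d+1}(1/\tau))$.

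*Proof.* Cover $D$ by balls $B(a_j,t)$, with a new small $t$. Until we fix $t$, constants do not depend on it. The *chart* $j$ is an affine coordinate system $z$ in which $B(a_j,t)$ is the unit ball. We take $K=K(d)$ so large that all functions attached below to $j$ are supported in the interior of $B(a_j,Kt)$. Changes of chart between neighbours are uniformly bounded.

Let $T_j$ be the quadratic Taylor polynomial of $W$ at $a_j$. In chart $j$ we have $\nabla^2T_j\succeq c\tau t^2I$, and $W-T_j=O(\tau t^3)$ on bounded sets. For neighbours, the coefficients of $T_j-T_k$ are $O(\tau t^3)$.

*A continuous approximation.* Put $\hat s=(1,s)\in\mathbb R^{d+1}$. Each chart gives linear coordinates on $\mathbb R^{d+1}$ in which $\hat s=(1,z)$. We split $\hat s$ into local piecewise linear parts.

Let $b_j=\min\{1,\max(2-\|z\|_\infty,0)\}$ in chart $j$. Colour the centres with $O(1)$ colours so that neighbours differ, and start from $R_0(s)=\hat s$. For $j$ of colour $m$, let $\Lambda_j$ be obtained by truncating each coordinate of $R_{m-1}$, in chart $j$, to the interval $[-C_mb_j,C_mb_j]$. Here $C_m$ bounds these coordinates on the support of $b_j$. Set
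$$R_m=R_{m-1}-\sum_{j\text{ of colour }m}\Lambda_j .$$
By induction on $m$, each $\Lambda_j$ is continuous and piecewise linear, has its kinks in $O(1)$ hyperplanes, and has bounded values and slopes in chart $j$. The remainder $R_m$ vanishes on the balls of colour $m$, and wherever $R_{m-1}$ vanishes. Hence $\sum_j\Lambda_j(s)=\hat s$ on $D$.

Let $\hat T_j$ be the symmetric bilinear form with $\hat T_j(\hat s,\hat s)=T_j(s)$. The function
$$H_0(s)=\sum_j\hat T_j(\Lambda_j(s),\hat s)$$
is continuous and PLQ. On $D\cap B(a_k,t)$,
$$H_0-T_k=\sum_j(\hat T_j-\hat T_k)(\Lambda_j,\hat s).$$
So in chart $k$, the values, gradients and piecewise Hessians of $H_0-T_k$ are $O(\tau t^3)$. The gradient of $H_0$ jumps there by $O(\tau t^3)$, across $O(1)$ hyperplanes.

*Repairing the kinks.* Fix a compactly supported, continuous, piecewise linear $\zeta\ge0$ with $\zeta\ge1$ on the ball of radius 2. Rotate it so that none of its kink hyperplanes is parallel to the $z_1$-axis, and put
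$$\psi(z_1,z')=-\int_{|z_1|}^\infty\zeta(\omega,z')\,d\omega .$$
This function is continuous, compactly supported and PLQ. It is $C^1$ off $\{z_1=0\}$, where $\partial_1\psi$ jumps upwards by $2\zeta(0,z')\ge0$.

For each $k$, and each of the above hyperplanes that meets $B(a_k,t)$, place a congruent copy of $\psi$ in chart $k$. Put its origin in the ball and its kink on that hyperplane. Add $C\tau t^3$ times each copy to $H_0$, and let $H$ be the restriction of the sum to $D$.

For a large constant $C$, all normal derivative jumps of $H$ are nonnegative. The Hessian of each piece is at least $(c\tau t^2-O(\tau t^3))I$. Fix $t$ so small that this is positive. Then $H$ is convex along almost every line, hence convex, and $|H-W|\lesssim\tau$.

*Size.* Let $J$ be the number of centres, which Proposition 7 bounds. Let $U_k$ be the cube $\|z\|_\infty\le1$ in chart $k$. Cut $(D\cap U_k)\setminus\bigcup_{j<k}U_j$ by the $O(1)$ hyperplanes that bound $D$, the neighbouring cubes, and the pieces of $H$ near $U_k$. This partitions $D$ into $O(J)$ relatively open polyhedra $P$ of bounded complexity. So $H$ has size $O(J)$.

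Along one $P$, the adjacent quadratic pieces $H_l$ and their tangent cones are constant. For $s\in P$, we have $x\in\partial H(s)$ exactly when $(x-\nabla H_l(s))\cdot v\le0$ for every $l$ and every generator $v$ of its cone. The graph of $\partial H$ over $P$ is thus a polyhedron of bounded complexity.

The projections of these polyhedra to the $x$-space cover $\mathbb R^d$. Since $H^*$ is differentiable almost everywhere, the projections have disjoint interiors, and $\nabla H^*$ is affine on each interior. Intersect them with $X$ and triangulate. ∎

**Theorem 10 (Size of the envelope).** Let $d\ge2$, let $f$ be piecewise smooth, and put $\kappa=\max\{d/3,(d-1)/2\}$. For every box $D$ and $0<\varepsilon<1/2$ there are convex PLQ functions $H$ on $D$ and $g$ on $X$, of size $O(\varepsilon^{-\kappa}\log^{2d}(1/\varepsilon))$, such that
$$f^*\le H\le f^*+\varepsilon\ \text{ on }D,\qquad\operatorname{conv}f-\varepsilon\le g\le\operatorname{conv}f\ \text{ on }X .$$
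The constant depends only on $d$, $D$, the polytopes $P_k$, and a bound on the $C^{2,1}$ norms of the $f_k$.

*Proof.* Since $u$ is Lipschitz, we may enlarge $D$ so that $u(y)=\max_{s\in D}(s\cdot y-F(s))$ on $X$. Take $\tau=c\varepsilon/\log(1/\varepsilon)$. By (4) and Propositions 8 and 9, $|H-F|\le\varepsilon/2$ on $D$. Add $\varepsilon/2$ to $H$, and put $g=H^*|_X$. Conjugation reverses the two inequalities. The size bound follows from $\kappa+d+1\le2d$. ∎

**Corollary 11 (Two and three variables).** Let $d\in\{2,3\}$, and let $f$ be piecewise smooth. Let $\tilde f$ be obtained by quadratic interpolation of each $f_k$ on shape-regular, quasi-uniform triangulations with $n\ge2$ simplices in total. Then $\operatorname{conv}f$ and $\operatorname{conv}\tilde f$ lie within $O(n^{-3/d})$ of a convex PLQ function of size $O(n\log^{2d}n)$.

*Proof.* The interpolation error is $O(n^{-3/d})$, convexification does not increase uniform distances, and $\kappa=d/3$. ∎

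## 6 Examples

The first two examples concern convex PLQ output. The last two apply to any algebraic pieces.

**Proposition 12 (The exponent).** For every $d\ge2$ there is a polynomial on a polytope such that every convex PLQ function within $\varepsilon$ of its envelope has size $\gtrsim\varepsilon^{-\kappa}$.

*Proof.* **Example 1.** Take $f=\sum x_i^3$ on $[1,2]^d$. Pull back a simplex of the approximation to the standard simplex, by an affine map whose matrix $M$ has rows $m_i$. The cubic form $\sum(m_i\cdot z)^3$ then has coefficients $O(\varepsilon)$. Its Hessian determinant $6^d(\det M)^2\prod(m_i\cdot z)$ has norm $\gtrsim|\det M|^3$, by Hadamard's inequality. So each simplex has volume $O(\varepsilon^{d/3})$.

**Example 2.** Take $f(x,t)=|x|^2-d\,t^2$ on the pyramid $\|x\|_\infty\le t\le1$, with $x\in\mathbb R^{d-1}$. Its envelope is $u=|x|^2/t-d\,t$. Indeed, this is a convex minorant of $f$, and $u(x,t)=tf(x/t,1)+(1-t)f(0,0)$.

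Let $g$ be convex and within $\varepsilon$ of $u$, with Hessian $M_T\succeq0$ on the simplex $T$. Put $X_0=X\cap\{1/2\le t\le3/4\}$ and $T'=T\cap X_0$. Along each ray from the origin $u$ is linear, so the slope of $g$ increases by $O(\varepsilon)$ across $X_0$. Integrating over the rays gives
$$\sum_T\int_{T'}z^TM_Tz\,dz\lesssim\varepsilon .$$
Hence half the volume of $X_0$ is covered by sets $T'$ on which $z^TM_Tz$ has mean $O(\varepsilon)$. By John's theorem, its maximum on such a set is also $O(\varepsilon)$. So the midpoint second differences of $g$, and therefore of $u$, are $O(\varepsilon)$ there. For $u$ they equal $\frac{tt'}{t+t'}|x/t-x'/t'|^2$. Thus each such $T'$ has volume $O(\varepsilon^{(d-1)/2})$. ∎

A function with bounded $C^r$ norm is always within $\varepsilon$ of one with $O(\varepsilon^{-d/r})$ polynomial pieces. We now show that its envelope can oscillate much more often than this allows. Comparing oscillation counts with algebraic complexity is an idea from [22].

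**Theorem 13 (Cost of convexification).** Let $d\ge2$, $r\ge3$ and $b\ge1$ be integers, and put $\theta=1-2/r$. Let either

(a) $\mu=\frac12(d-j)(1-\theta^{j+1})$ for some integer $1\le j<d$, or

(b) $d=2$ and $\mu=\frac12(1-\theta^3)$.

For every sufficiently small $\varepsilon$ there is a function $f$ on $[0,1]^d$, with $\|f\|_{C^r}\le1$, such that any function within $\varepsilon$ of $\operatorname{conv}f$ needs at least $c(d,r,b)\,\varepsilon^{-\mu}$ algebraic pieces of degree $b$.

*Proof.* By rescaling, it is enough to work on a fixed box with a bounded $C^r$ norm. We use two published facts. A semialgebraic set of bounded complexity has a bounded number of connected components [2]. The maximum of $M\ge2$ univariate semialgebraic functions of bounded complexity has $O(M\log M)$ pieces [20].

Fix a periodic $C^r$ spline $\omega$ with range $[-1,1]$ and $|\omega'|,|\omega''|\le1$. For a small $\ell_j$, put
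$$\ell_{k-1}=\ell_k^\theta,\qquad a=\ell_j^r,\qquad M=(\ell_0\cdots\ell_j)^{-1}.$$
Then $\ell_{k-1}^r=a/(\ell_k\cdots\ell_j)^2$, $aM^2=\ell_0^{r-2}$ and $M=a^{-(1-\theta^{j+1})/2}$.

Let $S_k(y)=\omega(y/\ell_k)$ and $S=S_j\circ\dots\circ S_0$. On $[0,1]$, the function $S$ passes between $-1$ and $1$ at least $cM$ times. Also $|S'|\le M$ and $|S''|\lesssim M^2$.

For a constant $0<\eta\le1$, and with $y_0=x$, define
$$\Psi(x,y_1,\dots,y_j)=\sum_{k=1}^j\ell_{k-1}^r\big(y_k-S_{k-1}(y_{k-1})\big)^2+\eta aS_j(y_j).$$
Its $C^r$ norm on bounded sets is bounded. Put $z_k=|y_k-S_{k-1}(y_{k-1})|/(\ell_k\cdots\ell_j)$. The sum in $\Psi$ equals $a\sum z_k^2$, and $|S_j(y_j)-S(x)|\le\sum z_k$. Therefore
$$\Psi(x,y)\ge\eta aS(x)-j\eta^2a/4\ \text{ for all }y,\qquad\Psi(x,y)=\eta aS(x)\ \text{ for some }y\in[-1,1]^j.\tag{9}$$

**Example 3 (proof of (a)).** Put $p=d-j$ and $\eta=1/j$. Let $0\le\chi\le1$ be smooth, equal to 1 on $[-1,1]^j$, and supported in $[-2,2]^j$. With $c_i=(5i,0,\dots,0)$, define on $[0,1]^p\times[-5p-2,5p+2]^j$
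$$f(x,y)=\tfrac12|x|^2+1+\sum_{i=1}^p\sum_\pm\chi(\pm y-c_i)\big(\Psi(x_i,\pm y-c_i)-1\big).$$
This function is even in $y$. So (9) gives
$$u(x,0)\le\tfrac12|x|^2+\eta a\min_iS(x_i).$$
Also by (9), $f$ lies above
$$\tfrac12|x|^2+\eta a\Big(2\prod_i\frac{1+S(x_i)}2-\frac54\Big).$$
This minorant is convex because $aM^2$ is small, so $u$ lies above it too.

Let $g$ be within $\varepsilon=\eta a/2$ of $u$. The set $\{x:g(x,0)>\frac12|x|^2\}$ contains every point where all $S(x_i)=1$, and no point where some $S(x_i)=-1$. It therefore has $\gtrsim M^p$ components. If $g$ has $N$ algebraic pieces, this set has $O(N)$ components. Hence $N\gtrsim M^p\approx\varepsilon^{-\mu}$.

**Example 4 (proof of (b)).** Take $j=1$, $\eta=1/8$ and $\ell_1=\ell^\theta$ for a small $\ell$, so that $a=\ell^{r-2}$. Let $0\le\chi\le1$ be smooth, equal to 1 for $y\le2$ and to 0 for $y\ge3$. On $[0,1]\times[-2,11]$ put
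$$f(x,y)=\tfrac12x^2+\chi(y)\Psi(x,y)+(1-\chi(y))\big(a(y-10)^2+\eta\ell^r\omega(y/\ell)\big).$$

*A reference function.* Let $f_0$ equal $f$ for $y\le2$, equal $\frac12x^2+a(y-10)^2$ for $y\ge9$, and be $+\infty$ in between. Set $u_0(x)=(\operatorname{conv}f_0)(x,5)$.

The lower strip consists of $O(M)$ rectangles on which $f_0$ is polynomial. Define $u_k$ like $u_0$, using only the $k$th rectangle and the upper strip. Each $u_k$ is semialgebraic of bounded complexity. In a convex combination of mean height 5, the points of the upper strip can be merged into one, by convexity. The combination then splits into pairs of mean height 5. Hence $u_0^*=\max_ku_k^*$. Each piece and each breakpoint of $u_0^*$ gives one piece of $u_0$, so $u_0$ has $O(M\log M)$ algebraic pieces.

*Supporting planes.* For $s\in[0,1]$ put $\alpha_s(y)=\min_x(f_0(x,y)-sx+\frac12s^2)$. On $[9,11]$ this equals $a(y-10)^2$. By (9) and $aM^2\le1$, it is at least $\eta a(S(s)-\eta)$ on $[-2,2]$, and at most $\eta aS(s)$ somewhere in $[-1,1]$.

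Let $l_s$ be the supporting line of $\operatorname{conv}\alpha_s$ at $y=5$. It is unique, depends continuously on $s$, and touches $\alpha_s$ in both intervals. The bounds on $\alpha_s$ show that its slope $t$ satisfies $|t|\le\eta a/4$. They also give $t<0$ when $S(s)=1$, and $t\ge\eta a/12$ when $S(s)=-1$. The upper contact point $y(s)=10+t/(2a)$ therefore crosses $[10,10+\eta/24]$ at least $cM$ times.

The plane $\Pi=sx-\frac12s^2+l_s(y)$ supports $f_0$ in both strips. A segment joining two contact points, one in each strip, crosses $y=5$ at some $x(s)$. There $u_0=\Pi$ and $s\in\partial u_0(x(s))$, so $x(s)$ is nondecreasing in $s$.

*Oscillation.* Suppose $\omega(y(s)/\ell)=-1$. The upper end of the segment has weight at least $1/3$, so
$$u(x(s),5)\le u_0(x(s))-\eta\ell^r/3 .$$
Suppose instead that $\omega(y(s)/\ell)=1$. Then $f-\Pi\ge0$ for $y\le2$, and $f-\Pi\ge a/2-2\eta a=a/4$ for $2<y<9$. For $y\ge9$, with $z=(y-y(s))/\ell$,
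$$f-\Pi\ge\ell^r\big(z^2+\eta(1-z^2/2)\big)\ge\eta\ell^r .$$
Thus $f\ge\Pi+\eta\ell^r(y-2)/9$ everywhere, and
$$u(x(s),5)\ge u_0(x(s))+\eta\ell^r/3 .$$

If $g$ is within $\varepsilon=\eta\ell^r/4$ of $u$, then $g(\cdot,5)-u_0$ changes sign $\gtrsim M/\ell$ times. If $g$ has $N$ algebraic pieces, it changes sign $O(N+M\log M)$ times. Since $\log M=o(1/\ell)$, we obtain
$$N\gtrsim M/\ell=\ell^{-(1+\theta+\theta^2)}\approx\varepsilon^{-(1-\theta^3)/2}.\qquad∎$$

**Remark.** With $j=1$, the exponent in (a) exceeds $d/r$ exactly when $(d-2)(r-2)>2$. The exponent in (b) exceeds $2/r$ exactly when $r>3+\sqrt5$, that is, for integers $r\ge6$. In these cases no algorithm that lists the pieces of the envelope can keep the input accuracy and run in near-linear time. For large $d$, the choice $j=\lceil\frac r2\log d\rceil$ gives $\mu\ge(d-j-1)/2=d/2-O(r\log d)$.

## 7 Conclusion

In two and three variables, convex PLQ functions represent the envelope and the conjugate of a piecewise smooth nonconvex function to third order, with near-linear size. Rational pieces and curved subdivisions are not needed at that accuracy. In five or more variables, no algebraic pieces of bounded degree give near-linear size at third order.

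Several questions remain. We have not given a near-linear-time algorithm for the approximation in Theorem 10, and we do not know whether its logarithms are necessary. In four variables, Proposition 12 excludes near-linear size for convex PLQ output, but general algebraic pieces might achieve it. In the plane, the orders $r=4$ and $r=5$ lie between our upper and lower bounds.

## Appendix A. The envelope is Lipschitz

List the vertices of all the $P_k$, with repetition. Let $\Delta$ be the simplex of probability vectors on this list, and let $\pi:\Delta\to X$ be the barycentre map. Write $u(y)=\sum\lambda_lf(x_l)$ with $y=\sum\lambda_lx_l$. Choose $z_l\in\Delta$ with $\pi z_l=x_l$, supported on the vertices of a piece that attains $f(x_l)$, and put $z=\sum\lambda_lz_l$.

Let $y'\in X$. By Hoffman's bound [10], the distance to the solution set of a consistent linear system is at most a constant, depending only on its matrix, times the residual. So there is $z'\in\Delta$ with $\pi z'=y'$ and $\|z'-z\|_1\lesssim|y'-y|$.

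Multiply coordinate $v$ of each $z_l$ by $\min(1,z'_v/z_v)$, whenever $z_v>0$. This removes a mass $m_l$ from $z_l$, with $\sum\lambda_lm_l=\frac12\|z'-z\|_1$. Any remaining mass has its barycentre $x_l'$ in the same piece, and $(1-m_l)|x_l'-x_l|\lesssim m_l$. Place the missing mass $\max(z'_v-z_v,0)$ at each vertex $v$.

The new convex combination has barycentre $y'$. Since the $f_k$ are bounded and Lipschitz, its value is at most $u(y)+O(|y'-y|)$. Exchanging $y$ and $y'$ completes the proof.
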